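# Unwrapped ADMM Beyond Lipschitz Gradients: Sharp Rates via the Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Unwrapped ADMM is known to reduce the squared gradient norm at rate $O(1/k)$ when the loss has a Lipschitz gradient. We drop the Lipschitz assumption and determine the worst-case iteration count, up to absolute constants, for every modulus of continuity of the gradient and every fixed stepsize. The answer contains a phase transition: the norm of the residual decays like $1/k$ if and only if the modulus is $O(t^{1/3})$. For Hölder gradients we find the exact last-iterate exponents of the residual, the gradient, and the objective error. For Lipschitz gradients we obtain a bound on the squared gradient norm that covers the whole transition from $1/k$ to $1/k^2$. The results also hold for Douglas–Rachford splitting with one differentiable term.

## 1. Introduction

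Many model fitting tasks can be written as

$$\text{minimize}\quad F(x)=g(x)+f(Dx), \tag{1}$$

where $D\in\mathbb R^{m\times n}$ holds the data, $f$ is a differentiable convex loss, and $g$ is an optional convex regularizer. For $g=0$, Goldstein, Taylor, Barabin and Sayre (2015) proposed *unwrapped ADMM*, which alternates a global least-squares solve with a proximal step on $f$. Their main theorem gives $\|\nabla F(x^k)\|^2=O(1/k)$ when $\nabla f$ is Lipschitz.

The algorithm never uses a Lipschitz constant, and some common losses, such as that of $q$-norm regression with $1<q<2$, do not have one. This work asks how the speed of the unmodified method depends on the smoothness that $f$ does have.

The answer comes from two ways in which ADMM can be slow. The iterates can *drift* down a shallow slope, or the primal and dual variables can *rotate* around the solution. Smoothness damps the rotation but does not affect the drift. We show that the worst-case iteration count is, up to absolute constants, the sum of a drift time and a damping time. If $\nabla f$ is Hölder continuous of order $\nu\in(0,1]$, the worst-case rates for the residual norm, gradient norm, and objective error are respectively

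$$\Theta(k^{-\beta}),\qquad \Theta(k^{-\nu\beta}),\qquad \Theta\big(k^{-\min\{1,(1+\nu)\beta\}}\big),\qquad\text{where }\ 
\beta=\begin{cases}\dfrac{1+\nu}{2(1-\nu)},&\nu<1/3,\\[2mm] 1,&\nu\ge 1/3.\end{cases}$$

We prove the general upper bound in Section 5 and the matching lower bound in Section 6. Section 7 derives the explicit rates.

## 2. Related Work

ADMM is a form of Douglas–Rachford splitting (Lions & Mercier, 1979; Eckstein & Bertsekas, 1992). Without smoothness, its squared residual is $O(1/k)$ (He & Yuan, 2015), and $o(1/k)$ on each fixed problem (Davis & Yin, 2016). The worst case is attained by two lines meeting at a small angle (Abbaszadehpeivasti & Zamani, 2025; see also Bauschke et al., 2014).

Faster rates are known when $\nabla f$ is $L$-Lipschitz and the stepsize parameter $\tau$ is restricted. Patrinos et al. (2014) treat quadratic $f$ using an envelope function. Davis and Yin (2017) prove an $o(1/k^2)$ squared residual for $L/\tau<1.24698\ldots$ and ask whether this range can be enlarged. For arbitrary $\tau$ they bound the objective at the best iterate. Liu and Hu (2026) find the exact last-iterate objective bound for $L/\tau\le 15/7$. Hölder conditions have been studied for gradient methods (Devolder et al., 2014; Nesterov, 2015) and for Tseng's splitting (Zhang, 2026). We know of no earlier sharp rates for ADMM under such conditions.

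Several of our tools are borrowed. Treating weak smoothness as smoothness with an additive error follows Devolder et al. (2014). The example in Section 4 adapts the usual worst case of the proximal point method (Taylor et al., 2017), and the one in Section 6 is a damped version of the two-line example. Appendix A adapts the suffix averages of Shamir and Zhang (2013).

## 3. Background

Applying ADMM to (1) with the constraint $y=Dx$ gives the following method.

> **Algorithm 1: Unwrapped ADMM.** Given $y^0,\lambda^0$ and $\tau>0$, repeat for $k=1,2,\dots$
>
> 1. $x^k\in\arg\min_x\ g(x)+\frac\tau2\|Dx-y^{k-1}+\lambda^{k-1}\|^2$
> 2. $y^k=\arg\min_y\ f(y)+\frac\tau2\|Dx^k-y+\lambda^{k-1}\|^2$
> 3. $\lambda^k=\lambda^{k-1}+Dx^k-y^k$

The case $g=0$ is the method of Goldstein et al. (2015). The case $D=I$ is Douglas–Rachford splitting with step $1/\tau$.

Throughout, $f:\mathbb R^m\to\mathbb R$ is convex and differentiable, $g$ is closed, proper and convex, and $D\ne0$. We assume that Line 1 has a solution, which is automatic if $g=0$ or $D$ has full column rank. We also assume that $F$ has a minimizer $x^\star$. Put $F^\star=F(x^\star)$, $y^\star=Dx^\star$ and $\lambda^\star=\nabla f(y^\star)/\tau$, and fix $R>0$ with

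$$\|y^0-y^\star\|^2+\|\lambda^0-\lambda^\star\|^2\le R^2. \tag{2}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Every modulus is subadditive, and $\omega(t)/t$ is nonincreasing. We fix a modulus such that

$$\|\nabla f(y)-\nabla f(y')\|\le\omega(\|y-y'\|)\quad\text{whenever }\|y-y^\star\|,\ \|y'-y^\star\|\le 3R. \tag{3}$$

One always exists, because the gradient of a differentiable convex function is uniformly continuous on balls.

We measure progress by

$$r_k=\|Dx^k-y^{k-1}\|,\qquad G_k=\operatorname{dist}(0,\partial F(x^k)).$$

When $g=0$, we have $G_k=\|D^T\nabla f(Dx^k)\|$.

Dividing $f$, $g$ and $\omega$ by $\tau$ reduces everything to stepsize one without changing the iterates. **All proofs and examples therefore take $\tau=1$.** We write

$$u^k=Dx^k,\qquad z^k=y^k+\lambda^k,\qquad a^k=y^k-y^{k-1},\qquad b^k=\lambda^k-\lambda^{k-1}=u^k-y^k,$$

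and $d^k=a^k+b^k=z^k-z^{k-1}=u^k-y^{k-1}$, so that $r_k=\|d^k\|$. For $k\ge1$, the optimality conditions of Lines 1 and 2 read

$$D^Ts^k\in\partial g(x^k),\qquad \lambda^k=\nabla f(y^k),\qquad\text{where } s^k=-\lambda^{k-1}-d^k=-\lambda^k-a^k. \tag{4}$$

For $k\ge2$, monotonicity of $\nabla f$ gives $\langle a^k,b^k\rangle\ge0$. Hence $r_k^2$ lies between the usual ADMM residual $\|a^k\|^2+\|b^k\|^2$ and twice that quantity.

## 4. A Simple Case: Drift in One Variable

Drift already appears when $D=1$ and $g=0$. Let $\varepsilon>0$ be a value of $\omega$, and let $\eta$ be the least solution of $\omega(\eta)=\varepsilon$. Define $f$ by

$$f'(y)=\varepsilon-\omega\big((\eta-y)_+\big). \tag{5}$$

Then $f$ is convex, $f'$ has modulus $\omega$, and $x^\star=0$ is a minimizer.

The $y$-update solves $y^j+f'(y^j)=y^{j-1}$. Take $k\ge2$, $\lambda^0=0$ and $y^0\ge\eta+(k-1)\varepsilon$. Then $y^j=y^0-j\varepsilon$ and $\lambda^j=\varepsilon$ for $1\le j<k$, so

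$$r_k=\varepsilon,\qquad x^k=y^0-k\varepsilon. \tag{6}$$

The choice $y^0=\eta+k\varepsilon$ gives $G_k=\varepsilon$. The choice $y^0=\eta+(k-1)\varepsilon$ gives $G_k=|\omega(\varepsilon)-\varepsilon|$. One of these values is at least $(\varepsilon+\omega(\varepsilon))/3$. Thus about $R/\varepsilon$ iterations may be needed to reach a small residual $\varepsilon$, however smooth $f$ is.

## 5. Convergence Theory

We first recall the result to be improved. It is not used in our proofs.

**Theorem 1 (Goldstein, Taylor, Barabin and Sayre).** *If $g=0$ and $\nabla f$ is $L$-Lipschitz, then $G_k^2\le (L+\tau)^2\|D\|^2R^2/k$.*

This bound rests on the classical contraction property of ADMM. We need a form of that property which keeps the term contributed by $f$.

**Lemma 1.** *For $k\ge1$,*

$$r_k\le R,\qquad \|y^k-y^\star\|^2+\|\lambda^k-\lambda^\star\|^2\le R^2. \tag{7}$$

*For integers $p\ge2$ and $h\ge1$,*

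$$r_{p+1}\le r_p,\qquad \sum_{k\ge p}\|d^{k+1}-d^k\|^2\le r_p^2, \tag{8}$$

$$\sum_{j\ge p-1}\langle\lambda^{j+h}-\lambda^j,\ y^{j+h}-y^j\rangle\le \tfrac12h^2r_p^2. \tag{9}$$

*Proof.* For $i,j\ge0$, monotonicity of $\partial g$ gives $\langle s^{i+1}-s^{j+1},u^{i+1}-u^{j+1}\rangle\ge0$. Substituting $s^{i+1}=-\lambda^i-d^{i+1}$ and $u^{i+1}=y^i+d^{i+1}$, and likewise for $j$, turns this into

$$\|z^{i+1}-z^{j+1}\|^2+\|d^{i+1}-d^{j+1}\|^2+2\langle\lambda^i-\lambda^j,y^i-y^j\rangle\le\|z^i-z^j\|^2. \tag{10}$$

The inner product in (10) is nonnegative when $i,j\ge1$.

Since $-D^T\lambda^\star\in\partial g(x^\star)$, we may also replace the $j$-th iterate by the solution, with $z^\star=y^\star+\lambda^\star$ and $d^\star=0$. For $i=0$ this gives $\|z^1-z^\star\|^2+r_1^2\le R^2$. For $i\ge1$ it gives $\|z^{i+1}-z^\star\|^2+r_{i+1}^2\le\|z^i-z^\star\|^2$. Together with $\langle\lambda^k-\lambda^\star,y^k-y^\star\rangle\ge0$, these prove (7).

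Taking $(i,j)=(k,k-1)$ in (10) and summing proves (8). Taking $i=j+h$ and summing proves (9), because $\|z^{p-1+h}-z^{p-1}\|\le hr_p$. ∎

Inequality (8) says that the steps $d^k$ change slowly. When $f$ is smooth, (9) also limits how far the multiplier moves over many steps. To balance these two facts, define

$$w(t)=\min\{t+\omega(t)/\tau,\ 2R\},$$

which is again a modulus. For $0<\varepsilon\le R$, let $t_\varepsilon$ be the unique solution of

$$t_\varepsilon\, w(t_\varepsilon)=\varepsilon^2. \tag{11}$$

Since $w(\varepsilon)\ge\varepsilon$, we have $t_\varepsilon\le\varepsilon$. The damping time $J$ and the total time $T$ are

$$J(\varepsilon)=\int_{t_\varepsilon}^{\varepsilon}\frac{w(t)}{t^2}\,dt,\qquad T(\varepsilon)=\frac R\varepsilon+J(\varepsilon). \tag{12}$$

We also use the ratio

$$M(\varepsilon)=\frac{w(t_\varepsilon)}{t_\varepsilon}=\Big(\frac{w(t_\varepsilon)}{\varepsilon}\Big)^2=\Big(\frac{\varepsilon}{t_\varepsilon}\Big)^2\ge1. \tag{13}$$

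**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Assume (2) and (3), and let $\tau>0$ and $0<\varepsilon\le R$. Then every iterate of Algorithm 1 with $k\ge C_0T(\varepsilon)$ satisfies*

$$r_k\le\varepsilon,\qquad G_k\le\|D\|\,\big(\tau\varepsilon+\omega(\varepsilon)\big).$$

*Proof.* **Step 1: using the modulus.** Let $B(y,v)=f(y)-f(v)-\langle\nabla f(v),y-v\rangle\ge0$. Suppose $\|y-y^\star\|\le R$ and $0<t\le2R$. For any $v\in\mathbb R^m$ and any unit vector $e$, convexity and (3) give

$$f(v)+\langle\nabla f(v),y+te-v\rangle\le f(y+te)\le f(y)+t\langle\nabla f(y),e\rangle+t\omega(t).$$

Optimizing over $e$ yields

$$B(y,v)\ge t\big(\|\nabla f(y)-\nabla f(v)\|-\omega(t)\big). \tag{14}$$

For $i,j\ge1$, add (14) for the pairs $(y^i,y^j)$ and $(y^j,y^i)$. Since also $\|\lambda^i-\lambda^j\|\le2R$ by (7), we obtain

$$\|\lambda^i-\lambda^j\|\le w(t)+\frac1{2t}\langle\lambda^i-\lambda^j,y^i-y^j\rangle. \tag{15}$$

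**Step 2: the Lagrangian.** Define

$$K_k=g(x^k)+f(y^k)+\langle\lambda^k,b^k\rangle-F^\star,$$

and let $k\ge2$. By (4) and $u^k-u^{k-1}=d^k-b^{k-1}$,

$$\begin{aligned}
K_k-K_{k-1}&\le-\langle\lambda^k+a^k,d^k-b^{k-1}\rangle+\langle\lambda^k,a^k\rangle+\langle\lambda^k,b^k\rangle-\langle\lambda^{k-1},b^{k-1}\rangle\\
&=\langle d^k,b^{k-1}-a^k\rangle\\
&=-r_k^2+\langle d^k,\lambda^k-\lambda^{k-2}\rangle.
\end{aligned}\tag{16}$$

For any $x\in\operatorname{dom}g$, the subgradient inequalities at $x^k$ and $y^k$ give $F(x)-F^\star\ge K_k+\langle a^k,u^k-Dx\rangle$. Since $u^k=y^k+b^k$ and $\langle a^k,b^k\rangle\ge0$, it follows that

$$K_k\le F(x)-F^\star+\tfrac12\|y^{k-1}-Dx\|^2-\tfrac12\|y^k-Dx\|^2. \tag{17}$$

The subgradient inequalities at $x^\star$ and $y^\star$ give

$$K_k\ge\langle\lambda^k-\lambda^\star,b^k\rangle\ge\tfrac12\|\lambda^k-\lambda^\star\|^2-\tfrac12\|\lambda^{k-1}-\lambda^\star\|^2.$$

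This bound and (17) with $x=x^\star$ both telescope. By (7),

$$\Big|\sum_{k=i}^jK_k\Big|\le\tfrac12R^2\qquad(2\le i\le j). \tag{18}$$

For later use, note also that

$$F(x^k)-F^\star=K_k+B(u^k,y^k)\le K_k+r_k\,\omega(r_k). \tag{19}$$

**Step 3: the cross term.** We claim that if $p\ge2$ and $r_p\le\varepsilon\le R$, then for every integer $\ell\ge1$,

$$\sum_{k=p+1}^{p+\ell}r_k^2\le K_p-K_{p+\ell}+6\,\ell^{3/4}M(\varepsilon)^{1/4}\varepsilon^2. \tag{20}$$

Write $M=M(\varepsilon)$. By (16), it suffices to bound

$$E=\sum_{k=p+1}^{p+\ell}\langle d^k,\lambda^k-\lambda^{k-2}\rangle$$

by the last term of (20). For $k\ge p$ we have $\|b^k\|\le\|d^k\|\le\varepsilon$. Thus $E\le2\ell\varepsilon^2$, which settles the case $\ell\le M$.

Now let $\ell>M$. As in the usual proof of Landau–Kolmogorov interpolation inequalities, we split the multiplier into a moving average and a remainder. For an integer $h\ge1$, put

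$$\bar\lambda^k=\frac1h\sum_{i=0}^{h-1}\lambda^{k+i},\qquad \sigma^k=(\lambda^k-\bar\lambda^k)+(\lambda^{k-1}-\bar\lambda^{k-1}),\qquad \xi^j=\lambda^{j+h}-\lambda^j.$$

Then $\|\sigma^k\|\le(h-1)\varepsilon$ for $k\ge p$, and

$$\lambda^k-\lambda^{k-2}=(\sigma^k-\sigma^{k-1})+\frac{\xi^{k-1}+\xi^{k-2}}h.$$

By summation by parts, the first piece contributes to $E$ the amount

$$\langle d^{p+\ell},\sigma^{p+\ell}\rangle-\langle d^{p+1},\sigma^p\rangle-\sum_{k=p+1}^{p+\ell-1}\langle d^{k+1}-d^k,\sigma^k\rangle.$$

By Cauchy–Schwarz and (8), this is at most $(h-1)(2+\sqrt\ell)\varepsilon^2\le3(h-1)\sqrt\ell\,\varepsilon^2$.

For the second piece, apply (15) with $t=t_\varepsilon$, and then (9) and (13). The sum of $\|\xi^j\|$ over any $\ell$ consecutive indices $j\ge p-1$ is at most

$$\ell\,w(t_\varepsilon)+\frac{h^2\varepsilon^2}{4t_\varepsilon}=\sqrt M\,\varepsilon\Big(\ell+\frac{h^2}4\Big).$$

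The second piece contributes at most $2\varepsilon/h$ times this quantity. Therefore

$$E\le\varepsilon^2\Big(3(h-1)\sqrt\ell+\frac{2\ell\sqrt M}h+\frac{h\sqrt M}2\Big).$$

Choose $h=\lceil(\ell M)^{1/4}\rceil$. Since $\ell>M\ge1$, the three terms in parentheses are at most $3$, $2$ and $1$ times $\ell^{3/4}M^{1/4}$. This proves (20).

**Step 4: halving the residual.** Suppose again that $p\ge2$ and $r_p\le\varepsilon\le R$. Sum (20) over the starting indices $p,\dots,p+\ell-1$. By (8) and (18),

$$r_{p+2\ell}^2\le\frac{R^2}{\ell^2}+6\Big(\frac{M(\varepsilon)}\ell\Big)^{1/4}\varepsilon^2.$$

For $\ell=\lceil3R/\varepsilon+48^4M(\varepsilon)\rceil$, the right side is at most $\varepsilon^2/9+\varepsilon^2/8<\varepsilon^2/4$. So the bound on the residual halves within $8R/\varepsilon+2\cdot48^4M(\varepsilon)$ iterations.

Now fix the target $\varepsilon$. Start from $r_2\le R$, and halve successively at each level $\varepsilon_j=2^{-j}R$, $j\ge0$, that exceeds $\varepsilon$. Over these levels, $\sum_jR/\varepsilon_j\le2R/\varepsilon$.

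Because $w(2t)\le2w(t)$, equation (11) gives $t_{\varepsilon_{j-1}}\ge2t_{\varepsilon_j}$. The intervals $(t_{\varepsilon_j},2t_{\varepsilon_j})$ are therefore disjoint subsets of $(t_\varepsilon,\infty)$. The integral of $w(t)/t^2$ over the $j$-th interval is at least $M(\varepsilon_j)/2$. Since $w\le2R$,

$$\int_{t_\varepsilon}^\infty\frac{w(t)}{t^2}\,dt\le J(\varepsilon)+\frac{2R}\varepsilon\le2T(\varepsilon). \tag{21}$$

Hence $\sum_jM(\varepsilon_j)\le4T(\varepsilon)$. It follows that $r_k\le\varepsilon$ for all $k\ge C_0T(\varepsilon)$, with $C_0=18+8\cdot48^4$.

**Step 5: the gradient.** By (4), $D^T(s^k+\nabla f(u^k))\in\partial F(x^k)$. For $k\ge2$,

$$s^k+\nabla f(u^k)=-d^k+\nabla f(y^{k-1}+d^k)-\nabla f(y^{k-1}).$$

Both arguments of $\nabla f$ lie within $2R$ of $y^\star$. Thus (3) gives

$$G_k\le\|D\|\big(r_k+\omega(r_k)\big), \tag{22}$$

which completes the proof. ∎

## 6. Worst-Case Problems: Rotation in Two Variables

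Theorem 2 cannot be improved for any modulus, apart from its constants. This holds even without a regularizer.

**Theorem 3.** *Fix a modulus $\omega$ and $\tau,R>0$. Let $0<\varepsilon\le R$ satisfy $\tau\varepsilon\le\omega(R/2)$, and let $2\le k\le10^{-5}\,T(\varepsilon)$. There is a problem with $g=0$, $m\le3$ and $D^TD=I$, in which $\nabla f$ has modulus $\omega$ on all of $\mathbb R^m$, and a starting point satisfying (2), such that*

$$r_k\ge\varepsilon,\qquad G_k\ge\tfrac1{12}\big(\tau\varepsilon+\omega(\varepsilon)\big).$$

*Proof.* If $k\le R/(2\varepsilon)$, use Section 4. There $\eta\le R/2$, so both starting points satisfy (2).

Otherwise $R/\varepsilon<2k$, and so

$$J(\varepsilon)\ge9\cdot10^4\,k. \tag{23}$$

The rest of the proof uses only (23) and $k\ge2$. Write $J=J(\varepsilon)$ and $M=M(\varepsilon)$. Since $w(t)/t$ is nonincreasing, $J\le M\log(\varepsilon/t_\varepsilon)=\frac12M\log M$. Hence $M\ge64^2$. If $\omega(\varepsilon)<\varepsilon$, then (13) would give $M\le4$. So $\omega(\varepsilon)\ge\varepsilon$, and concavity gives $w\le2\omega$ on $[0,\varepsilon]$.

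**The problem.** Put $\theta=64/\sqrt M\le1$. Define convex functions $\phi,\psi$ on $\mathbb R$ by requiring that $\phi'$ be odd and that

$$\phi'(t)=\tfrac1{16}\min\{Mt,\ w(t),\ w(\varepsilon)\}\quad(t\ge0),\qquad\psi'(t)=\tfrac16\,\omega(t_+).$$

Let $D(x_1,x_2)=(x_1,0,x_2)$ and

$$f(y)=\phi(\theta y_1+y_2)+\psi(\theta y_1+y_2+y_3-\varepsilon).$$

On $[0,\infty)$, the function $\phi'$ is concave and at most $\omega/8$. It therefore has modulus $\omega/4$ on $\mathbb R$. The two linear forms have squared norms at most $2$ and $3$, so $\nabla f$ has modulus $2\cdot\omega/4+3\cdot\omega/6=\omega$. Also $\nabla f(0)=0$, so we take $x^\star=0$ and $y^\star=\lambda^\star=0$.

**The damping time.** Set

$$A_-=\phi'(t_\varepsilon/2)=\frac{\sqrt M\,\varepsilon}{32}=\frac{2\varepsilon}\theta,\qquad A_+=\phi'(\varepsilon)=\frac{w(\varepsilon)}{16}\le R.$$

For $0\le A\le A_+$, let $\chi(A)$ be the least $t\ge0$ with $\phi'(t)=A$. This function is increasing and satisfies $16A/M\le\chi(A)\le\varepsilon$. Extend it to an odd function on $[-A_+,A_+]$.

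Integration by parts gives

$$Q:=\int_{t_\varepsilon}^\varepsilon\frac{w'(t)}t\,dt=\frac{w(\varepsilon)}\varepsilon-M+J.$$

Thus $Q\ge0$ and $M+Q\ge J$. The function $16\phi'$ equals $Mt$ on $[0,t_\varepsilon]$ and $w$ on $[t_\varepsilon,\varepsilon]$. Substituting $A=\phi'(t)$ therefore gives

$$\int_{A_-}^{A_+}\frac{dA}{\chi(A)}=\frac{M\log2+Q}{16}\ge\frac J{32}>129\,k. \tag{24}$$

Define $A_0=A_-$ and $A_{i+1}=A_i+129\chi(A_i)$ for as long as $A_i\le A_+$. Each interval $[A_i,A_{i+1}]\cap[A_-,A_+]$ contributes at most $129$ to the integral in (24). Hence $A_i\le A_+$ for all $i\le k$.

**The trajectory.** We construct the iterates backward in time. Set $(\alpha_{k-1},\mu_{k-1})=(A_-,0)$, and for $j=k-1,\dots,1$ let

$$\alpha_{j-1}=\alpha_j+\theta\mu_j,\qquad\mu_{j-1}=\mu_j-\theta\alpha_j+\chi(\mu_j). \tag{25}$$

If $\|(\alpha_j,\mu_j)\|\le A\le A_+$, then

$$\|(\alpha_{j-1},\mu_{j-1})\|\le\sqrt{1+\theta^2}\,A+\chi(A)\le A+\tfrac12\theta^2A+\chi(A)\le A+129\chi(A).$$

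By induction, (25) is well defined and $\|(\alpha_j,\mu_j)\|\le A_{k-1-j}\le A_+\le R$.

Start from $y^0=(\alpha_0,0,0)$ and $\lambda^0=(0,\mu_0,0)$, which satisfy (2). We claim that Algorithm 1 produces

$$y^j=(\alpha_j,\ \chi(\mu_j)-\theta\alpha_j,\ 0),\qquad\lambda^j=(\theta\mu_j,\ \mu_j,\ 0)\qquad(1\le j<k).$$

Since $\chi(\mu_j)\le\varepsilon$, the term $\psi'$ vanishes at these points, and $\nabla f(y^j)=\lambda^j$. With $P=DD^T$, Line 1 and (25) give

$$u^j+\lambda^{j-1}=Py^{j-1}+(I-P)\lambda^{j-1}=(\alpha_{j-1},\mu_{j-1},0)=y^j+\lambda^j.$$

These two equations characterize Lines 2 and 3, so the claim follows by induction.

**The last iterate.** We have $y^{k-1}=(A_-,-2\varepsilon,0)$ and $\lambda^{k-1}=0$. Hence $u^k=(A_-,0,0)$ and $r_k=2\varepsilon$. At $u^k$ the argument of $\psi$ equals $\varepsilon$. The second coordinate of $D^T\nabla f(u^k)$ is therefore $\omega(\varepsilon)/6\ge(\varepsilon+\omega(\varepsilon))/12$. ∎

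The same example has a large objective error. Under (23),

$$F(x^k)-F^\star\ge\frac16\int_0^\varepsilon\omega(t)\,dt\ge\frac{\varepsilon\,\omega(\varepsilon)}{12}. \tag{26}$$

Note that a condition like $\tau\varepsilon\le\omega(R/2)$ is unavoidable in Theorem 3. When $g=0$, every iterate with $k\ge2$ already satisfies $G_k\le\|D\|\omega(2R)\le4\|D\|\omega(R/2)$.

## 7. Handling Specific Moduli

For fixed $\omega,\tau,R$, let $\mathcal R_k$, $\mathcal G_k$ and $\mathcal F_k$ denote the suprema of $r_k$, $G_k/\|D\|$ and $F(x^k)-F^\star$ over all problems and starting points satisfying (2) and (3). Every statement below remains true if the suprema are restricted to $g=0$.

### 7.1 Lipschitz Gradients

We begin in the setting of Theorem 1.

**Corollary 1.** *Let $\omega(t)=Lt$ and $\kappa=1+L/\tau$. Then $T(\varepsilon)$ is within absolute constant factors of*

$$\frac R\varepsilon+\kappa\log\Big(1+\frac{R^2}{\kappa\varepsilon^2}\Big). \tag{27}$$

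*There are absolute constants $C,c>0$ such that, for all $\tau>0$ and $k\ge2$,*

$$\mathcal G_k^2\le C\,(L+\tau)^2R^2\Big(\frac1{k^2}+\frac{e^{-ck/\kappa}}k\Big). \tag{28}$$

*If $\tau\le L$, the reverse inequality holds for all $k\ge2$ with other absolute constants.*

*Proof.* Here $w(t)=\min\{\kappa t,2R\}$. Put $X=4R^2/(\kappa\varepsilon^2)$. The integral in (21) equals $\kappa X$ if $X\le1$, and $\kappa(1+\frac12\log X)$ if $X\ge1$. It differs from $J(\varepsilon)$ by at most $2R/\varepsilon$. This proves (27).

For $\gamma>0$, the larger of the two terms in (27) equals $\gamma k$ when

$$\varepsilon^2=R^2\max\Big\{\frac1{\gamma^2k^2},\ \frac1{\kappa(e^{\gamma k/\kappa}-1)}\Big\}.$$

For a small absolute $\gamma$, Theorem 2 gives $r_k\le\varepsilon$; if $\varepsilon>R$, use (7) instead. Then (22) and $e^v-1\ge ve^{v/2}$ give (28).

For a large absolute $\gamma$, we have $\varepsilon\le R/2$ and $k\le10^{-5}T(\varepsilon)$. If $\tau\le L$, Theorem 3 applies, and $e^v-1\le ve^v$ gives the reverse inequality. ∎

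Thus, when $\kappa$ is large, Theorem 1 has the correct order only for $k=O(\kappa)$. The squared gradient enters its $1/k^2$ regime after $\Theta(\kappa\log\kappa)$ iterations.

### 7.2 Hölder Gradients

The fast residual rate needs much less than a Lipschitz gradient.

**Corollary 2.** *Fix $\omega,\tau,R$, and let $k\to\infty$.*

1. *If $\omega(t)=Lt^\nu$ with $0<\nu\le1$, then $\mathcal R_k=\Theta(k^{-\beta})$ and $\mathcal G_k=\Theta(k^{-\nu\beta})$, with $\beta$ as in Section 1.*
2. *We have $\mathcal R_k=O(1/k)$ if and only if $\omega(t)=O(t^{1/3})$ as $t\to0$.*
3. *If $\omega(t)=o(t^{1/3})$ as $t\to0$, then $\mathcal R_k\sim R/k$. If $\omega(t)=Lt^\nu$ with $1/3<\nu<1$, then also $\mathcal G_k\sim L(R/k)^\nu$.*

*Proof.* For part 1, the case $\nu=1$ follows from (27) and Theorems 2 and 3. For $\nu<1$ and small arguments, $w(t)=\Theta(t^\nu)$ and $t_\varepsilon=\Theta(\varepsilon^{2/(1+\nu)})$. Hence

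$$J(\varepsilon)=\Theta(t_\varepsilon^{\nu-1})=\Theta\big(\varepsilon^{-2(1-\nu)/(1+\nu)}\big).$$

So $T(\varepsilon)=\Theta(\varepsilon^{-1/\beta})$, and the same two theorems apply.

For part 2, suppose $\omega(t)=O(t^{1/3})$. Then $\varepsilon^2=O(t_\varepsilon^{4/3})$ and $J(\varepsilon)=O(t_\varepsilon^{-2/3})=O(1/\varepsilon)$. Theorem 2 gives $\mathcal R_k=O(1/k)$.

For the converse, (11) and (13) give

$$\varepsilon M(\varepsilon)=\big(w(t_\varepsilon)^3/t_\varepsilon\big)^{1/2}. \tag{29}$$

The integral in (21) is at least $M(\varepsilon)$, so $M(\varepsilon)\le2T(\varepsilon)$. If $\omega(t)/t^{1/3}$ is unbounded near zero, then $\varepsilon T(\varepsilon)\to\infty$ along some sequence $\varepsilon\to0$. Theorem 3 with $k=\lfloor10^{-5}T(\varepsilon)\rfloor$ gives $k\mathcal R_k\to\infty$ along that sequence.

For part 3, fix $\delta\in(0,1)$, and put $p=\lceil\delta k\rceil$ and $\ell=k-p$. By part 2, $r_p\le\varepsilon:=C/(\delta k)$, where $C$ depends only on $\omega$ and $R$. By (29), $M(\varepsilon)=o(k)$.

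Apply (20) to the windows $(j,k]$ for $j=p,\dots,k-1$ and add the results. Use (8), (18), and the bound $K_k\ge-\varepsilon\omega(\varepsilon)$ from (19). This gives

$$\tfrac12\ell^2r_k^2\le\tfrac12R^2+\ell\varepsilon\omega(\varepsilon)+6\ell^{7/4}M(\varepsilon)^{1/4}\varepsilon^2=\tfrac12R^2+o(1),$$

uniformly over problems. Thus $\limsup k\mathcal R_k\le R/(1-\delta)$.

In the other direction, use Section 4 with $\varepsilon=(1-\delta)R/k$. Then $\eta\to0$, so both starting points satisfy (2) for large $k$. Hence $\mathcal R_k\ge\varepsilon$ and $\mathcal G_k\ge\omega(\varepsilon)-\varepsilon$. Letting $\delta\to0$ and using (22) proves both claims. ∎

### 7.3 Objective Error

The objective reaches the rate $1/k$ at a lower Hölder exponent than the residual does.

**Theorem 4.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le R$ and $k\ge3C_0T(\varepsilon)$,*

$$F(x^k)-F^\star\le C\Big(\frac{\tau R^2}k+\tau\varepsilon^2+\varepsilon\,\omega(\varepsilon)\Big).$$

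*For $\omega(t)=Lt^\nu$ with $0<\nu\le1$ and fixed $L,\tau,R$, we have $\mathcal F_k=\Theta(k^{-\min\{1,(1+\nu)\beta\}})$. In particular, $\mathcal F_k=O(1/k)$ if and only if $\nu\ge\sqrt5-2$.*

The proof is in Appendix A.

## 8. Application: Fitting Linear Models

### 8.1 Logistic Regression

The logistic loss has $L=1/4$. Whenever a minimizer exists, Corollary 1 gives $G_k^2=O(1/k^2)$ for every $\tau$. The same holds with an $\ell_1$ penalty $g$. Line 1 is then a lasso problem that depends on the data only through $D^TD$ and $D^T(y^{k-1}-\lambda^{k-1})$, so the transpose reduction of Goldstein et al. (2015) still applies.

### 8.2 Robust Regression

For a response vector $v$ and $1<q<2$, let $f(y)=\frac1q\|y-v\|_q^q$. Its gradient is not Lipschitz, so Theorem 1 does not apply. It is, however, Hölder continuous of order $\nu=q-1$. Corollary 2 therefore gives a gradient rate for every such $q$, and $r_k=O(1/k)$ for $q\ge4/3$. Theorem 4 gives an $O(1/k)$ objective error for $q\ge\sqrt5-1$.

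## 9. Discussion

The threshold $1/3$ comes from identity (29). At residual level $\varepsilon$, drift can last about $R/\varepsilon$ iterations and rotation about $M(\varepsilon)$ iterations. These times have the same order exactly when $w(t_\varepsilon)^3$ has the order of $t_\varepsilon$.

Our lower bounds concern Algorithm 1 with a fixed stepsize over a whole smoothness class, and the worst problem depends on $k$. A particular loss, or a modified algorithm, may converge faster. The absolute constants in Theorems 2–4 are not optimized, and $C_0$ is large. In the range $L/\tau\le15/7$, the exact objective bound of Liu and Hu (2026) has a better constant than Theorem 4. The asymptotic constants in part 3 of Corollary 2 are exact.

## 10. Conclusion

We determined the worst-case iteration count of unwrapped ADMM, up to absolute constants, for an arbitrary modulus of continuity of the loss gradient. The method attains these rates at any fixed stepsize and without knowing the modulus. Its residual decays at the same order as under a Lipschitz gradient precisely when the modulus is $O(t^{1/3})$.

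## References

Abbaszadehpeivasti, H. and Zamani, M. On the convergence rate of the Douglas–Rachford splitting algorithm. arXiv:2509.06676, 2025.

Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M., and Wang, X. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 185, 2014.

Davis, D. and Yin, W. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

Davis, D. and Yin, W. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Math. Oper. Res.*, 42, 2017.

Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.

Eckstein, J. and Bertsekas, D. P. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55, 1992.

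Goldstein, T., Taylor, G., Barabin, K., and Sayre, K. Unwrapping ADMM: Efficient distributed computing via transpose reduction. arXiv:1504.02147, 2015.

He, B. and Yuan, X. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.*, 130, 2015.

Lions, P.-L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16, 1979.

Liu, K. and Hu, J. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305, 2026.

Nesterov, Y. Universal gradient methods for convex optimization problems. *Math. Program.*, 152, 2015.

Patrinos, P., Stella, L., and Bemporad, A. Douglas–Rachford splitting: Complexity estimates and accelerated variants. arXiv:1407.6723, 2014.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

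Taylor, A. B., Hendrickx, J. M., and Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 27, 2017.

Zhang, Y. Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators. arXiv:2606.22392, 2026.

## Appendix A. Objective Error at the Last Iterate

We prove Theorem 4. Put $p=\lfloor k/2\rfloor$ and $W=\varepsilon+\omega(\varepsilon)$. Theorem 2 gives $r_j\le\varepsilon$ for all $j\ge p$. Below, $C$ denotes absolute constants.

**Block averages.** Fix $i\ge p$ and $h\ge1$. Let $\bar x$ be the mean of $x^{i+1},\dots,x^{i+h}$, and put $\bar u=D\bar x$. We claim that

$$\|y^i-\bar u\|\le h\varepsilon,\qquad h\big(F(\bar x)-F^\star\big)\le\sum_{j=i+1}^{i+h}K_j+13W^2. \tag{30}$$

The first bound holds because $u^j-y^i=d^j+a^{j-1}+\dots+a^{i+1}$.

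For the second, put $\zeta=\nabla f(\bar u)$ and $\delta_j=\|\lambda^j-\zeta\|$. Sum the identity

$$f(\bar u)=f(y^j)+\langle\zeta,\bar u-y^j\rangle-B(y^j,\bar u)$$

over the block. Using $\sum_j(\bar u-y^j)=\sum_jb^j$ and the convexity of $g$, we get

$$h\big(F(\bar x)-F^\star\big)\le\sum_{j=i+1}^{i+h}(K_j+e_j),\qquad e_j=\langle\zeta-\lambda^j,b^j\rangle-B(y^j,\bar u).$$

Inequality (14) with $t=2\varepsilon$ gives

$$e_j\le\varepsilon\delta_j-2\varepsilon(\delta_j-2W)=\varepsilon(4W-\delta_j).$$

Since $B\ge0$, we also have $e_j\le\frac12(\delta_{j-1}^2-\delta_j^2)$.

Let $j_0$ be the first index in the block with $\delta_{j_0}<4W$. If there is none, then every $e_j\le0$. Otherwise the terms before $j_0$ are nonpositive, and the remaining terms telescope to at most $\frac12\delta_{j_0-1}^2\le\frac12(5W)^2$. This proves (30).

**Suffix averages.** For $1\le\ell\le k-p$, let $S(\ell)$ be the mean of $K_{k-\ell+1},\dots,K_k$. By (18), $S(\ell)\le R^2/(2\ell)$.

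Given $1\le\ell'<\ell\le k-p$, take $i=k-\ell$ and $h=\ell-\ell'$ in (30). Summing (17) with $x=\bar x$ over the indices $i+1,\dots,k$ gives

$$S(\ell)\le F(\bar x)-F^\star+\frac{h^2\varepsilon^2}{2\ell}.$$

Multiply by $h$ and apply (30), in which the sum of the $K_j$ equals $\ell S(\ell)-\ell'S(\ell')$. Rearranging yields

$$S(\ell')\le S(\ell)+\frac{13W^2}{\ell'}+\frac{(\ell-\ell')^3\varepsilon^2}{2\ell'^2}. \tag{31}$$

Let $H=\lceil W/\varepsilon\rceil\le2W/\varepsilon$ and $\ell_j=H\lfloor j^{3/2}\rfloor$ for $j\ge1$. This sequence is strictly increasing, and

$$\ell_j\ge\tfrac12Hj^{3/2},\qquad\ell_{j+1}-\ell_j\le4H\sqrt j,\qquad\ell_{j+1}\le9\ell_j.$$

Whenever $\ell_{j+1}\le k-p$, inequality (31) gives

$$S(\ell_j)\le S(\ell_{j+1})+\Big(\frac{26W^2}H+128H\varepsilon^2\Big)j^{-3/2}\le S(\ell_{j+1})+282\,W\varepsilon\,j^{-3/2}.$$

If $H\le k-p$, sum these inequalities up to the largest $\ell_j\le k-p$. That term is at least $(k-p)/9\ge k/18$. With $\ell=\min\{H,k-p\}$, we obtain

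$$S(\ell)\le\frac{9R^2}k+CW\varepsilon.$$

If $H>k-p$, the same bound follows directly from (18).

**The last iterate.** For $j>p$, inequality (16) gives $K_j-K_{j-1}\le-r_j^2+2r_j\varepsilon\le\varepsilon^2$. Hence

$$K_k\le S(\ell)+H\varepsilon^2\le S(\ell)+2W\varepsilon.$$

Combining this with (19) gives $F(x^k)-F^\star\le9R^2/k+CW\varepsilon$, which is the first assertion.

**Hölder rates.** For $\omega(t)=Lt^\nu$ we have $T(\varepsilon)=\Theta(\varepsilon^{-1/\beta})$. Taking $\varepsilon$ to be a large multiple of $k^{-\beta}$ gives $\mathcal F_k=O(k^{-1}+k^{-(1+\nu)\beta})$.

For the first lower bound, use (5) with $y^0=R$ and $\varepsilon=R/(4k)$. For large $k$ we have $\eta\le R/2$, and (6) gives $x^k=3R/4$. Thus $\mathcal F_k\ge\varepsilon R/4=R^2/(16k)$.

For the second, let $\nu<1/3$, so that $J(\varepsilon)=\Theta(\varepsilon^{-1/\beta})$. Then (23) holds when $\varepsilon$ is a small multiple of $k^{-\beta}$, and (26) gives $\mathcal F_k=\Omega(k^{-(1+\nu)\beta})$.

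Finally, $(1+\nu)\beta>1$ when $\nu\ge1/3$. When $\nu<1/3$, the condition $(1+\nu)\beta\ge1$ is equivalent to $\nu^2+4\nu-1\ge0$, that is, to $\nu\ge\sqrt5-2$. ∎
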